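\documentclass[onecolumn, 11pt]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm, algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newcommand{\cmax}{C_{\max}}
\newcommand{\sumc}{\sum C_j}
\newcommand{\Pmax}{Q|G = \textit{complete multipartite}, p_j = 1|\cmax}
\newcommand{\Psum}{Q|G = \textit{complete $k$-partite}|\sumc}

\begin{document}

\title{Scheduling Unit Jobs with Complete Multipartite Incompatibility Graph on Uniform Machines:\\ A Simple PTAS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scheduling on uniform machines when the jobs are divided into parts and no machine may serve two parts, that is, when the incompatibility graph is complete multipartite.
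Pikies, Turowski and Kubale proved that for unit jobs the makespan admits a PTAS, for any number of parts.
We give a short, self-contained proof of this theorem.
The scheme consists of one dynamic program and one pass through a sorted list of machines.
It stays polynomial when the sizes of the parts are written in binary.

We also give a short proof, without linear programming, of the other main result of the same authors: a $4$-approximation of the total completion time for arbitrary jobs and a fixed number of parts.
\end{abstract}

\begin{IEEEkeywords}
incompatibility graph, uniform machines, unit jobs, makespan, approximation schemes, total completion time
\end{IEEEkeywords}

\section{Introduction}

\subsection{An example application}

A food plant has to pack several products, each in a given number of identical boxes.
Its packing lines run at different speeds.
Because of allergens, a line that has handled one product cannot handle another one on the same day.
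The manager wants to divide the lines among the products so that the last box is ready as early as possible.

Here the boxes are unit jobs, the lines are uniform machines, and two jobs are incompatible exactly when they belong to different products.

\subsection{Notation and description of the problems}

There are $n$ jobs, divided into nonempty \emph{parts} $J_1, \ldots, J_k$ of sizes $n_1 \le \ldots \le n_k$.
There is also a set $M$ of $m$ machines, where machine $i$ has a rational speed $s_i > 0$.
A job with processing requirement $p$ takes time $p/s_i$ on machine $i$.
A schedule gives every machine a sequence of jobs from a single part, so that each job occurs once, and the machines process their sequences from time $0$ without pauses.
We assume $m \ge k$, as otherwise there is no schedule.

The makespan $\cmax$ is the largest completion time of a job, and $\sumc$ is the sum of all completion times.
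Our main problem is $\Pmax$, in which all requirements equal $1$ and $k$ belongs to the input.
In the second problem, $\Psum$, the requirements are arbitrary and $k$ is a constant.

For numbers $x_i$ indexed by machines we write $x(A) = \sum_{i \in A} x_i$.
A prefix of a list may be empty.

\subsection{Previous work and our results}

Hochbaum and Shmoys \cite{HS} obtained a PTAS for $Q||\cmax$.
They guess the makespan and search a layered graph that records jobs of the current scale by their numbers and smaller jobs by their total volume.
Azar and Epstein \cite{AE} carried this approach over to maximizing the minimum load, and Epstein and Sgall \cite{ES} simplified it and extended it to further objectives.
For recent progress on $Q||\cmax$ see \cite{Jansen}.

Incompatibility graphs were studied by Bodlaender, Jansen and Woeginger \cite{BJW} for identical machines, and by Mallek et al.\ \cite{MBB} for unit jobs on uniform machines.
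Pikies, Turowski and Kubale \cite{PTK} showed that $\Pmax$ is strongly NP-hard and gave a PTAS for it, which is the only one known to us.
They also gave a $4$-approximation algorithm for $\Psum$, based on rounding a linear program.

Once the makespan $T$ is guessed, the task is to cover each number $n_j$ by the capacities $\floor{s_i T}$ of the machines.
The scheme of \cite{AE} covers a $(1 - \epsilon)$ fraction of each $n_j$, but this does not yield a good schedule: a machine of small capacity may be unable to take even one more job by time $(1 + \epsilon) T$.
Most of the proof in \cite{PTK} deals with this obstacle.
It splits the slowest machines into two stocks, distinguishes four kinds of covers, and keeps counters that reserve a sufficiently fast machine for each part that may later be left a few jobs short.
It uses three dynamic programs: one for the parts of bounded size, one over ranges of sizes, and one within each range.

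In this paper we reprove the existence of a PTAS (Theorem~\ref{thm:ptas}) without any such reservations.
For a constant $K$ of order $1/\epsilon$, we add $K$ to every capacity that is at least $K^2$, and we charge a fee of $K$ to every part that draws on a common pool of small machines.
An optimal schedule can afford these fees.
We then distribute the pool in order of increasing capacity, so that each part loses less than one machine, and that machine is no larger than any machine the part receives.
If the loss is at most $K$, the fee makes up for it.
Otherwise all machines of the part are large enough to benefit from a slightly longer makespan.

From \cite{PTK} we keep the covering formulation, the rounded capacities, the threshold $K^2$, and the ideas of separating absolute from relative errors and of taking the slowest machine that covers a part alone.
The layered dynamic program follows \cite{HS, AE, ES}, and cutting a sorted list is a standard rounding device, compare \cite{ST}.
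The new ingredient is the fee, which reduces the bookkeeping to the single condition \eqref{eq:feasible} below.
The proof uses no result of these papers.

Finally, we reprove the $4$-approximation for $\Psum$ with fixed $k$ by a direct enumeration (Theorem~\ref{thm:sum}).

\section{Uniform machines}

\subsection{A PTAS for $\Pmax$}

Algorithm~\ref{alg:ptas} shows the whole scheme.
It searches for a chain of sets of machines that is \emph{regular} and \emph{feasible}, in the sense defined below.
We prove that such a chain exists if the guess $T$ is at least the optimum (Lemma~\ref{lem:exists}), that it can be found (Lemma~\ref{lem:find}), and that it gives a schedule of makespan close to $T$ (Lemma~\ref{lem:round}).

\begin{algorithm}
\caption{A PTAS for $\Pmax$.}
\label{alg:ptas}
\begin{algorithmic}[1]
\State $K \gets \ceil{12/\epsilon}$, \quad $q \gets 1 + 1/K$, \quad $s \gets$ the $k$-th largest speed
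\For{$T = 1/s,\ q/s,\ q^2/s, \ldots$}
  \State Search for a regular feasible chain for $T$ (Lemma~\ref{lem:find})
  \State \textbf{if} one is found \textbf{then return} the schedule obtained from it (Lemma~\ref{lem:round})
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Basic definitions}

Fix an integer $K \ge 2$ and a guess $T > 0$, and let $q = 1 + 1/K$.
Remove from $M$ the machines with $s_i T < 1$, which cannot finish any job by time $T$.
The \emph{capacity} $c_i$ of a remaining machine is $\floor{s_i T}$ rounded up to the nearest number of the form $\floor{q^a}$, $a = 0, 1, 2, \ldots$
Thus $\floor{s_i T} \le c_i \le q s_i T$.
Number the machines so that $c_1 \le c_2 \le \ldots$, and define their \emph{weights} by
\[
w_i = \begin{cases} c_i & \text{if } c_i < K^2, \\ c_i + K & \text{if } c_i \ge K^2. \end{cases}
\]
The weights are nondecreasing integers, and $w_i \le q c_i \le q^2 s_i T$.

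A machine is \emph{$j$-small} if $c_i \le n_j / K$.
Let $L_j$ be the set of $j$-small machines with $c_i \ge K^2$.
Since the parts are sorted, a $j$-small machine is also $(j+1)$-small, and $L_1 \subseteq \ldots \subseteq L_k$.

A \emph{chain} is a sequence $\emptyset = U_0 \subseteq U_1 \subseteq \ldots \subseteq U_k \subseteq M$.
Given a chain, put
\[
B_j = U_j \setminus (U_{j-1} \cup L_j).
\]
We call $J_j$ \emph{closed} if $w(B_j) \ge n_j$, and \emph{open} otherwise.
Its \emph{cost} is
\[
d_j = \begin{cases} w(B_j) & \text{if $J_j$ is closed,} \\ n_j + K & \text{if $J_j$ is open.} \end{cases}
\]
The chain is \emph{feasible} if
\begin{equation}
\label{eq:feasible}
d_1 + \ldots + d_j \le w(U_j) \qquad \text{for } j = 1, \ldots, k.
\end{equation}
One may think of $U_j$ as the machines available to the first $j$ parts.
A closed part is served by $B_j$.
An open part will be completed with $j$-small machines, and it pays the fee $K$ on top of its size.

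\subsubsection{Regular chains}

Divide the machines into \emph{$j$-groups} according to the value of $\min\{c_i, n_j\}$, and list each group by increasing index.
A set $U \subseteq M$ is \emph{$j$-regular} if it contains $L_j$ and meets every $j$-group in a prefix.
A chain is \emph{regular} if $U_j$ is $j$-regular for $j = 1, \ldots, k$.

\begin{lemma}
\label{lem:exists}
If there is a schedule with $\cmax \le T$, then there is a regular feasible chain.
\end{lemma}

\begin{proof}
The schedule gives a map $\pi \colon M \to \{1, \ldots, k\}$ such that the sets $A_j = \pi^{-1}(j)$ satisfy $c(A_j) \ge n_j$ for all $j$; idle machines are mapped arbitrarily.
Among all maps with this property choose one that maximizes $\sum_i i \, \pi(i)$, and consider the chain
\[
U_j = A_1 \cup \ldots \cup A_j \cup L_j.
\]

Suppose that machines $i < i'$ of one $j$-group satisfy $\pi(i') \le j < \pi(i)$, and let them trade parts.
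Part $\pi(i)$ stays covered because $c_{i'} \ge c_i$.
Part $\pi(i')$ stays covered because either $c_i = c_{i'}$ or $c_i \ge n_j \ge n_{\pi(i')}$.
The sum grows by $(i' - i)(\pi(i) - \pi(i')) > 0$, a contradiction.
Hence $A_1 \cup \ldots \cup A_j$ meets every $j$-group in a prefix.
As $L_j$ is a union of $j$-groups, the chain is regular.

For feasibility it suffices to show that $d_j \le w(A_j)$ for all $j$.
We have $B_j = A_j \setminus L_j$, which settles the case of a closed part.
If $J_j$ is open, then $w(B_j) < n_j \le w(A_j)$, so $A_j$ contains a machine of $L_j$.
The weight of this machine exceeds its capacity by $K$, and so $w(A_j) \ge c(A_j) + K \ge n_j + K = d_j$.
\end{proof}

\begin{lemma}
\label{lem:find}
Let $g = 3\ceil{\log_q K} + 1$.
Given the capacities, $O(k (m+1)^{2g+1})$ arithmetic operations suffice to find a regular feasible chain or to decide that there is none.
\end{lemma}

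\begin{proof}
One $j$-group may consist of the machines with $c_i \ge n_j$.
Every other $j$-group outside $L_j$ has a common capacity $\floor{q^a}$, where $1 \le q^a < K^2$ or $n_j / K < q^a < n_j$.
So at most $g$ of the $j$-groups lie outside $L_j$.
A $j$-regular set is determined by the lengths of its prefixes in these groups, hence there are at most $(m+1)^g$ such sets.

The cost $d_j = d_j(U_{j-1}, U_j)$ depends only on two consecutive sets of the chain and takes $O(m)$ operations to compute.
Regard $\emptyset$ as the only $0$-regular set and let $f_0(\emptyset) = 0$.
For $j = 1, \ldots, k$ and every $j$-regular $U$ compute
\[
f_j(U) = \min \{ f_{j-1}(U') + d_j(U', U) : U' \subseteq U \text{ is $(j-1)$-regular} \},
\]
and replace this value by $\infty$ if it exceeds $w(U)$.
By induction, $f_j(U)$ is the least value of $d_1 + \ldots + d_j$ over the regular sequences $U_0 \subseteq \ldots \subseteq U_j = U$ that satisfy the first $j$ inequalities of \eqref{eq:feasible}.
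Thus a regular feasible chain exists exactly when some $f_k(U)$ is finite, and tracing back the minima recovers one.
\end{proof}

\subsubsection{Constructing a schedule from a chain}

\begin{lemma}
\label{lem:round}
A feasible chain can be turned in polynomial time into a schedule with $\cmax \le q^5 T$.
\end{lemma}

\begin{proof}
For a closed part let $H_j = B_j$, and for an open part let $H_j$ consist of the machines of $B_j$ that are not $j$-small.
These sets are disjoint and $w(H_j) \le d_j$, so the numbers
\[
Z_j = \sum_{h \le j} \bigl(d_h - w(H_h)\bigr)
\]
satisfy $0 = Z_0 \le Z_1 \le \ldots \le Z_k$.
The \emph{pool} is the list of the machines outside $H_1 \cup \ldots \cup H_k$, by increasing index.

Every machine of $U_h \setminus U_{h-1}$ that is not in $H_h$ is $h$-small.
Hence the machines of $U_j \setminus (H_1 \cup \ldots \cup H_j)$ are $j$-small.
They all lie in the pool, and by \eqref{eq:feasible} their total weight is at least $Z_j$.
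So we may define $I_j$ as the shortest prefix of the pool with $w(I_j) \ge Z_j$.
Since the pool is sorted, $I_j$ contains only $j$-small machines.
We give $J_j$ the machines
\[
M_j = H_j \cup (I_j \setminus I_{j-1}).
\]
The sets $M_j$ are disjoint, because $\emptyset = I_0 \subseteq I_1 \subseteq \ldots \subseteq I_k$.

Let machine $i$ take up to $\floor{q^3 w_i}$ jobs of its part.
It then finishes by time $q^3 w_i / s_i \le q^5 T$.
It remains to check that $M_j$ has room for $n_j$ jobs.
This is clear if $w(M_j) \ge n_j$, so suppose that $w(M_j) < n_j$.
Then $J_j$ is open, and
\[
n_j > w(M_j) \ge w(H_j) + Z_j - w(I_{j-1}) = n_j + K - \bigl(w(I_{j-1}) - Z_{j-1}\bigr).
\]
Thus $w(I_{j-1}) - Z_{j-1} > K$.
In particular $I_{j-1}$ has a last machine $y$, and the minimality of $I_{j-1}$ gives
\[
w_y > w(I_{j-1}) - Z_{j-1} > K.
\]
As $y$ is $j$-small, the last two displays yield
\[
w(M_j) > n_j + K - w_y \ge n_j - c_y \ge (1 - 1/K)\, n_j.
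\]
Moreover, every machine $i \in M_j$ has a larger index than $y$, since it either follows $y$ in the pool or is not $j$-small.
Therefore $w_i \ge w_y > K$ and $\floor{q^3 w_i} > (1 + 3/K) w_i - 1 > (1 + 2/K) w_i$.
So $M_j$ has room for at least $(1 + 2/K)(1 - 1/K)\, n_j \ge n_j$ jobs, where we used $K \ge 2$.
\end{proof}

The three lemmas combine into the main result.

\begin{theorem}
\label{thm:ptas}
The problem $\Pmax$ admits a PTAS.
For $0 < \epsilon \le \frac{1}{2}$, Algorithm~\ref{alg:ptas} is a $(1 + \epsilon)$-approximation algorithm whose running time is $(m+1)^{O(\epsilon^{-1} \log \epsilon^{-1})}$ times a polynomial in the input length.
This also holds when $n_1, \ldots, n_k$ are given in binary and the output lists a part and a number of jobs for each machine.
\end{theorem}

\begin{proof}
Let $T^*$ be the optimal makespan and $s$ the $k$-th largest speed.
Every schedule uses at least $k$ machines, and one possible schedule gives each part one of the $k$ fastest machines.
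Hence $1/s \le T^* \le n/s$.

The first guess that is at least $T^*$ is therefore at most $q T^*$, and it is among the first $\ceil{\log_q n} + 1$ guesses.
By Lemmas~\ref{lem:exists} and~\ref{lem:find} the algorithm stops at this guess or earlier.
By Lemma~\ref{lem:round} its schedule has makespan at most
\[
q^6 T^* \le \exp(\epsilon / 2)\, T^* \le (1 + \epsilon)\, T^*.
\]
All numbers involved have length polynomial in $K$ and the binary input length, and the jobs are only counted, never listed.
The running time now follows from Lemma~\ref{lem:find}, as $g = O(K \log K)$.
\end{proof}

\begin{example}
Let $K = 2$ and let the parts have sizes $3$, $10$, $19$.
We name the machines by their capacities $2, 3, 3, 3, 5, 5, 11$; the weights are $2, 3, 3, 3, 7, 7, 13$.
The covering $\{3\}$, $\{2, 3, 5\}$, $\{3, 5, 11\}$ gives the chain $U_1 = \{3\}$, $U_2 = \{2, 3, 3, 5, 5\}$, $U_3 = M$.
Only $J_1$ is closed, the costs are $3$, $12$, $21$, and \eqref{eq:feasible} reads $3 \le 3$, $15 \le 22$, $36 \le 38$.

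In Lemma~\ref{lem:round} we get $H_1 = \{3\}$, $H_2 = \emptyset$, $H_3 = \{11\}$ and $(Z_1, Z_2, Z_3) = (0, 12, 20)$.
Cutting the pool $2, 3, 3, 5, 5$ gives $M_1 = \{3\}$, $M_2 = \{2, 3, 3, 5\}$ and $M_3 = \{5, 11\}$, of weights $3$, $15$ and $20$.
\end{example}

\subsection{A $4$-approximation algorithm for $\Psum$}

From now on $k$ is fixed and the jobs are arbitrary.
We use one classical fact: without incompatibilities, $Q||\sumc$ can be solved exactly in polynomial time \cite{HoSa}.
Note that a job with requirement $p$ that is $t$-th from the end on a machine of speed $v$ contributes $t p / v$ to $\sumc$.

For each part we guess the rounded speeds of its machines number $1, 2, 4, 8, \ldots$, counted from the fastest.
Monotone sequences are enumerated in the same way by Chakrabarty and Swamy \cite{CS}.
A \emph{profile} is a sequence $\sigma_0 \ge \ldots \ge \sigma_R$ of powers of $2$ with integer exponents, where $R \le \log_2 m$, $\sigma_R > \sigma_0 / (2n)$, and $\sigma_0$ is the speed of some machine rounded down to a power of $2$.
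It describes a set of \emph{virtual machines}, with $\ceil{2^{r-1}}$ machines of speed $\sigma_r$ for each $r = 0, \ldots, R$.

\begin{theorem}
\label{thm:sum}
For every fixed $k$, the problem $\Psum$ has a polynomial-time $4$-approximation algorithm.
\end{theorem}

\begin{proof}
Given $\sigma_0$, the rest of a profile is a multiset of at most $a = \floor{\log_2 m}$ elements chosen from $b = \ceil{\log_2 n} + 1$ values.
So there are at most $m \binom{a+b}{a} \le m 2^{a+b} \le 4 m^2 n$ profiles.
We try every choice of one profile per part.
We accept a choice if all its virtual machines can be placed on distinct real machines that are at least as fast, which is tested by sorting both lists.
For an accepted choice we schedule each part optimally on its virtual machines and move the schedule to the real ones.
We return the best schedule found.

Consider an optimal schedule and a part, and let $v_1 \ge \ldots \ge v_\ell$ be the speeds of the machines that process jobs of this part.
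We may assume that $v_\ell \ge v_1 / n$.
Otherwise we repeatedly move the first job of the slowest of these machines to the front of the fastest one.
This replaces a contribution of at least $p / v_\ell$ by one of at most $n p / v_1$, and changes no other contribution.

For $r = 0, \ldots, \floor{\log_2 \ell}$ let $\sigma_r$ be $v_{2^r}$ rounded down to a power of $2$.
This is a profile.
Its virtual machines with index $r$ can be placed on the machines of the part numbered $u$ with $2^{r-1} < u \le 2^r$.
Hence the choice of these profiles for all parts is accepted.

The part has at most $2^r$ machines numbered $u$ with $2^r \le u < 2^{r+1}$, and their speeds are below $2\sigma_r$.
Send their job sequences to the virtual machines with index $r$, at most two sequences to each, and interleave each pair starting from the end.
A job that was $t$-th from the end becomes at most $2t$-th from the end, on a machine more than half as fast.
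No contribution grows by a factor larger than $4$, which proves the theorem.
\end{proof}

\end{document}
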